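# Equal Versus Random Edge Costs in the Formation of Interconnections Between Networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the interconnection network design game of Moradi Shahrivar and Sundaram, the nodes of a network $G_1$ buy edges to a network $G_2$ in order to be close to the nodes they depend on. Their simulations suggest that equal edge costs give higher welfare than uniformly random costs with the same mean. We bound how large this advantage can be. We compare a common cost $c$ with independent costs uniform on $(0,2c)$, for players who share a benefit function with positive, subadditive decay. Outcomes are measured by their welfare loss, namely the edge costs plus the benefit lost to distance.

When $G_2$ has a spanning star and the dependencies are complete, the expected loss of the worst pure Nash equilibrium under random costs is at most 4 times the *socially optimal* loss under equal costs. The constant 4 is best possible. When each player has one dependency, the corresponding worst-case factor for the best equilibrium is $\Theta(\log N/\log\log N)$, where $N$ is the number of nodes. For arbitrary networks and dependencies, pure equilibria, where they exist, satisfy the bound with a factor $O(\log^4N)$. In the other direction, every equal-cost equilibrium can be worse than the random-cost equilibria by a factor $\Omega(N^{2/3})$.

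## I. Introduction

The links between two infrastructure networks, such as a power grid and the sensor network that monitors it, are often built by many independent operators. An operator who pays for a link also shortens the routes of its neighbors. The quality of the resulting system therefore depends on who finds it worthwhile to build, and hence on how construction costs vary among the operators.

Moradi Shahrivar and Sundaram [1] modeled this situation by the *interconnection network design game* (INDG), using the distance-based utilities of Jackson and Wolinsky [2]. They proved that a pure Nash equilibrium exists when $G_2$ has a spanning star and every player depends on all of $G_2$, and that the price of anarchy is unbounded. They then simulated two populations, one with independent uniform edge costs and one in which every player has the mean cost. The second had higher welfare in all three of their random network models, which led them to suggest that homogeneous costs favor welfare.

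In this paper, we ask how far that conclusion can be strengthened. We measure an outcome by its *loss*, the amount by which its welfare falls short of the welfare from free direct links. For linear benefits, the loss is the total edge cost plus the total number of extra hops. Our upper bounds assume a common benefit function with positive, subadditive decay. This covers every strictly decreasing convex benefit function, as well as the one simulated in [1]. The random costs are independent and uniform on $(0,2c)$.

We begin with the setting in which [1] proves existence. For every $G_1$, the worst random-cost equilibrium has expected loss at most 4 times the loss that a central planner can achieve with equal costs. A construction shows that 4 cannot be improved, even if the planner is replaced by an equal-cost equilibrium. No constant bounds the reverse comparison, where the ratio can be $\Omega(N^{2/3})$.

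Outside that setting, the advantage of equal costs can grow with $N$. We construct games with one dependency per player in which, with high probability, *every* random-cost equilibrium is worse than an equal-cost equilibrium by a factor $\Omega(\log N/\log\log N)$. This order is tight for the best equilibrium of such games.

Finally, we show that no choice of networks and dependencies makes the advantage more than polylogarithmic. The expected loss of the worst pure equilibrium, counted whenever one exists, is $O(\log^4N)$ times the equal-cost optimum.

## II. Definitions

All graphs are undirected. We write $d_G(u,v)$ for the number of edges on a shortest path from $u$ to $v$ in $G$, with value $\infty$ if there is no path. We write $(t)_+=\max\{t,0\}$. In a multigraph, loops and pairs of parallel edges count as cycles of lengths one and two. We will use the following standard bound (see, e.g., [3]).

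**Lemma 1.** *Let $g\ge1$ be an integer. A multigraph with $k$ nodes and no cycle of length at most $2g$ has at most $2k^{1+1/g}$ edges.*

*Proof:* Otherwise, repeatedly deleting nodes of degree at most $2k^{1/g}$ leaves a nonempty subgraph whose degrees all exceed $k^{1/g}+1$. Any node of this subgraph has more than $k$ nodes at distance $g$, which is impossible. ∎

## III. Interconnection Network Design Game with Random Costs

An instance of the INDG consists of networks $G_1=(V_1,E_1)$ and $G_2=(V_2,E_2)$ and a set $E_I\subseteq V_1\times V_2$ of dependencies, which we call *demands*. Let $V_1=\{x_1,\dots,x_n\}$, $m=|V_2|$, $N=n+m$ and $s=\lceil\log_2N\rceil$.

Player $P_i$ sits at $x_i$ and depends on $I_i=\{y:(x_i,y)\in E_I\}$. It chooses a set $W_i$ of edges from $x_i$ to $V_2$, and is a *buyer* if $W_i\ne\emptyset$. Let $G$ be the union of $G_1$, $G_2$ and all chosen edges. The utility of $P_i$ is
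$$u_i=\sum_{y\in I_i}b(d_G(x_i,y))-c_i|W_i|,$$
where $b$ is nonnegative and nonincreasing, with $b(\infty)=0$. As in the simulations of [1], all players have the same $b$. Throughout, *equilibrium* means pure Nash equilibrium.

Define the *decay* $\phi(t)=b(1)-b(t+1)$ for $t\in\{0,1,\dots,\infty\}$, and let $\delta=\phi(1)$.

**Definition 1.** The *loss* of $P_i$ in a profile $W$ is
$$\ell_i=|I_i|b(1)-u_i=c_i|W_i|+\sum_{y\in I_i}\phi(d_G(x_i,y)-1).$$
The last sum is its *distance loss*. The total loss is $L(W)=\sum_i\ell_i$, so the social welfare is $|E_I|b(1)-L(W)$.

**Assumption 1.** We have $\delta>0$, and $\phi(t+t')\le\phi(t)+\phi(t')$ for all $t,t'$.

This assumption is in force unless stated otherwise. It holds for every convex $b$ with $b(1)>b(2)$. It also holds in the simulations of [1], where $\phi(1),\phi(2),\dots$ equal $0.5,0.6,0.7,0.9,1.0,1.2,1.2,\dots$. It implies that
$$\rho(u,v)=\phi(d_G(u,v))$$
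is a metric. By the *linear benefit* we mean $b(d)=(N+2c+1-d)_+$, for which $\phi(t)=t$ when $t\le N$, and $\phi(\infty)>2c$.

**Definition 2.** Fix $c>0$. Under *equal costs*, $c_i=c$ for all $i$, and $L^*$ denotes the minimum loss over all profiles. Under *random costs*, the $c_i$ are independent and uniform on $(0,2c)$, and they are known to all players before play. We write $\overline L$ and $\underline L$ for the expected largest and smallest loss of an equilibrium under random costs. A realization with no equilibrium contributes zero.

The simulations of [1] use the interval $[0.01,2500]$, whose lower endpoint we have moved to zero. Since every equal-cost equilibrium has loss at least $L^*$, an upper bound on $\overline L/L^*$ applies however equilibria are selected in the two populations.

Two cases are immediate. If $c\le\delta$, then $L^*\ge c|E_I|$, while every equilibrium has $\ell_i\le c_i|I_i|$. If the empty profile is optimal, then $L^*=|E_I|b(1)$, while every equilibrium has $\ell_i\le|I_i|b(1)$. In both cases $\overline L\le L^*$. In proving upper bounds on the loss, we therefore assume that $c>\delta$ and fix a nonempty optimal profile $W^*$ for equal costs.

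Call the endpoints of the edges of $W^*$ *terminals*. Let $T$ be the set of terminals and $k=|T|$. Let $d_0$ denote distance in the disjoint union of $G_1$ and $G_2$. For each node $v$, let $\tau(v)$ be a terminal on the same side that minimizes $d_0(v,\tau(v))$, which may be infinite. Put
$$a(v)=\phi(d_0(v,\tau(v))),\qquad \alpha(x,y)=a(x)+a(y)+\delta .$$
These quantities do not depend on the random costs, and $\rho(v,\tau(v))\le a(v)$ in every profile.

**Lemma 2.** *We have $ck\le2L^*$ and $\sum_{(x,y)\in E_I}\alpha(x,y)\le3L^*$.*

*Proof:* The profile $W^*$ has at least $k/2$ edges. In that profile, a path from $x$ to $y$ first leaves $V_1$ at a terminal and last enters $V_2$ at a terminal. The distance loss of the demand $(x,y)$ is thus at least $\max\{a(x),a(y)\}$, also when no path exists. Finally, each demand is either a bought edge or has distance loss at least $\delta$, so $\delta|E_I|\le L^*$. ∎

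## IV. Networks Containing Star Subgraphs

In this section $G_2$ has a *hub*, a node adjacent to all its other nodes, and $E_I=V_1\times V_2$. An equilibrium then exists for all costs [1, Theorem 2].

**Theorem 1.** *Under Assumption 1, if $G_2$ has a hub and $E_I=V_1\times V_2$, then $\overline L\le4L^*$ for every $G_1$. For every $\epsilon>0$, there is such an instance with an equal-cost equilibrium $W$ satisfying $\overline L\ge(4-\epsilon)L(W)$.*

We first express the equilibrium conditions in terms of $G_1$ alone. Let $\rho_1(u,v)=\phi(d_{G_1}(u,v))$, with $\rho_1(u,\emptyset)=b(1)$. Let $\sigma=m\delta$ if $m\ge2$, and $\sigma=0$ if $m=1$.

**Lemma 3.** *Suppose no cost equals $\delta$, and let $S\subseteq V_1$ be the set of buyers in an equilibrium. For every $i$,*

1. $m\rho_1(x_i,S)\le\ell_i\le c_i+\sigma$;
2. $\ell_i\le m\rho_1(x_i,x)+\sigma$ *for every* $x\in S\setminus\{x_i\}$.

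*Proof:* A path from $x_i$ to $V_2$ must first reach $S$ within $G_1$. A single edge to the hub gives loss $c_i+(m-1)\delta$. These two facts prove the first statement.

For $m=1$, the second statement follows by deviating to the empty action. Let $m\ge2$. A player with cost below $\delta$ buys all $m$ edges, and its loss is at most $\sigma$. A player $P_j$ with $c_j>\delta$ and $q\ge1$ edges has loss at least $qc_j+(m-q)\delta$. Comparison with the edge to the hub shows that $q=1$ and that its distance loss is $(m-1)\delta$. In particular, the buyer at $x$ has distance loss at most $(m-1)\delta$.

It remains to treat $c_i>\delta$. Let $G'$ be $G$ without the edge of $P_i$, if it has one. In $G'$, the node $x$ reaches all of $V_2$ within three hops, using one of its own edges and the hub. The deletion can therefore increase $d_G(x,y)$ only if it destroys a path of length two. In that case $y$ is the endpoint of the deleted edge, and its term in the distance loss grows by at most $\phi(2)-\phi(1)\le\delta$. Hence $\sum_y\phi(d_{G'}(x,y)-1)\le\sigma$. By subadditivity, the empty action gives $P_i$ loss at most $m\rho_1(x_i,x)+\sigma$. ∎

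*Proof of Theorem 1:* Almost surely no cost equals $\delta$. Fix a terminal $o\in V_1$ and let $C=\{i:\tau(x_i)=o\}$. Put
$$\mu_i=m\,a(x_i)+\sigma,\qquad Z=\min_{i\in C}(c_i+\mu_i),\qquad \psi(z)=\sum_{i\in C}(z-\mu_i)_+ .$$
In every equilibrium, the first part of Lemma 3 and the triangle inequality give $m\rho_1(o,S)\le Z$. Let $x$ be a buyer nearest to $o$. For $i\in C$ with $x_i\ne x$, the second part gives
$$\ell_i\le\mu_i+m\rho_1(o,S)\le\mu_i+Z\le2\mu_i+(Z-\mu_i)_+ .$$
This also holds if $S=\emptyset$, since then $\ell_i=mb(1)$. The player at $x$ has loss at most $2c+\sigma$. Thus all equilibria satisfy
$$\sum_{i\in C}\ell_i\le2\sum_{i\in C}\mu_i+\psi(Z)+2c. \tag{1}$$

By independence, $\Pr(Z>z)\le e^{-\psi(z)/2c}$. The function $\psi$ is continuous, unbounded, and strictly increasing where it is positive. It follows that $\Pr(\psi(Z)>t)\le e^{-t/2c}$ for $t>0$, so $\mathbb E\psi(Z)\le2c$. The right side of (1) therefore has expectation at most $2\sum_{i\in C}\mu_i+4c$.

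Let $\ell_i^*$ be the loss of $P_i$ in $W^*$ under equal costs. If $i\in C$ and $x_i\ne o$, then $\ell_i^*\ge m\,a(x_i)\ge\sigma$, so $2\mu_i\le4\ell_i^*$. If $x_i=o$, then $\ell_i^*\ge c+(m-1)\delta\ge c+\sigma/2$, so $2\mu_i+4c\le4\ell_i^*$. Summing over $o$ gives $\overline L\le4L^*$.

For the lower bound, take $m=1$, the linear benefit and $2c=K^5$, where $K$ is a large integer. Let $G_1$ be a clique on $K^4$ nodes, with a path of $K^2$ further nodes attached at a clique node $o$. The profile whose only buyer is $x$ is an equilibrium exactly when $d_{G_1}(x_i,x)\le c_i$ for all $i$. Under equal costs, $x=o$ gives an equilibrium with loss at most $c+2K^4=(1+o(1))c$.

Under random costs, let $Z$ now denote the smallest cost in the clique. Then $Z/K$ converges in distribution to an exponential variable of mean one. With probability $1-o(1)$, all of the following hold:

- $2\sqrt K\le Z\le K^2$.
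- Every path player has cost at least $K^2+1$, the diameter of $G_1$.
- Some path node $x$ with $Z-\sqrt K\le d_{G_1}(o,x)\le Z-1$ has cost at least $2c(1-K^{-1/4})$.

For the last item, there are at least $\sqrt K-2$ candidates, and their costs are independent of $Z$. When all three hold, the profile whose only buyer is $x$ is an equilibrium. Its loss is at least
$$2c(1-K^{-1/4})+K^4(Z-\sqrt K)=2c\,(1+Z/K-o(1)).$$
Fatou's lemma gives $\overline L\ge(4-o(1))c$. ∎

The comparison in the other direction is very different.

**Example 1.** Take $m=1$, the linear benefit and $c=2K^2$, with $K\ge2$. Let $G_1$ consist of two cliques of size $K^3$ joined by a path with $K^2$ edges. Its diameter is less than $c$, so every equal-cost equilibrium has exactly one buyer. One clique is at distance at least $K^2/2$ from that buyer, so the loss is at least $K^5/2$.

Placing a buyer at every $K$th node of the path, including both ends, shows that $L^*\le6K^3$. Theorem 1 gives $\overline L\le24K^3$. Hence *every* equal-cost equilibrium has loss $\Omega(N^{2/3})\,\overline L$.

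The next example shows that subadditivity cannot be dropped.

**Example 2.** Let $G_1$ be a star, $m=1$, $c=3/4$, $b(1)=1$, $b(2)=1-1/n$ and $b(3)=0$. Under equal costs, the profile in which only the center buys is an equilibrium with loss below 2. Under random costs, the center's cost exceeds 1 with probability $1/3$. It then buys in no equilibrium, and each leaf has loss $\min\{c_i,1\}$. Thus $\underline L\ge2(n-1)/9$.

**Remark 1.** In this section's setting, the welfare itself satisfies a similar bound, for a simpler reason and without Assumption 1. The expected welfare of the worst random-cost equilibrium is at least a quarter of the welfare of any equal-cost equilibrium.

If $c\le\delta$, no equal-cost utility exceeds $m(b(1)-c)$, which is the expected utility of buying all edges. If $c>\delta$, let $U=b(1)+(m-1)b(2)$. An empty equilibrium has welfare zero. A nonempty one requires $c\le U$ and gives each player at most $U$. Under random costs each player can secure $(U-c_i)_+$, whose mean is then at least $U/4$.

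## V. Players with a Single Dependency

We now allow $G_1$ and $G_2$ to be arbitrary, and suppose that each $I_i$ consists of one node $y(i)$. Since $\delta>0$, a best response is either empty or the single edge $e_i=(x_i,y(i))$.

An equilibrium is obtained by the rule of the greedy spanner algorithm [3]. Starting from the empty profile, the players move once each, in nondecreasing order of cost. Player $P_i$ buys $e_i$ if its current distance loss exceeds $c_i$. We call the result the *greedy profile*.

To check that it is an equilibrium, note that distances only decrease, so no non-buyer wishes to buy. If $e_i$ is a bridge, dropping it gives loss $b(1)>c_i$. Otherwise, let a shortest cycle through $e_i$ have length $q$, so that dropping $e_i$ gives loss $\phi(q-2)$. If $e_j$ is the last edge bought on that cycle, then $c_i\le c_j<\phi(q-2)$.

### A. Lower Bound

The idea of the construction is that the cheapest players are forced to build a sparse random graph. This graph has large distances, but it creates enough cycles that nobody will pay for the edges of a hub.

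**Theorem 2.** *For infinitely many $N$, there is an instance with the linear benefit and one dependency per player that has an equal-cost equilibrium $W$ with the following property. With probability $1-o(1)$, every random-cost equilibrium has loss*
$$\Omega\!\left(\frac{\log N}{\log\log N}\right)L(W).$$

*Proof:* Let $K$ be large and $c=K/100$. Let $G_2$ consist of isolated nodes $y_1,\dots,y_K$, called targets. Let $G_1$ consist of $K$ disjoint cliques $\{x_{u1},\dots,x_{uK}\}$, $1\le u\le K$, where $x_{uv}$ depends on $y_v$. Thus $N=K^2+K$. Contracting the cliques identifies the players with the edges of the complete bipartite graph between cliques and targets. It identifies an equilibrium with a subgraph $F$ of that graph.

Under equal costs, let $x_{uv}$ buy exactly when $u=1$ or $v=1$. Every bought edge is a bridge, and every non-buyer has loss at most $4\le c$. This is an equilibrium $W$ with $L(W)\le5K^2$.

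Under random costs, call an edge *forced* if its cost is below 1, and *cheap* if its cost is at most $\ln K$. Forced edges are bought in every equilibrium. With probability $1-o(1)$, both of the following hold.

(a) Every vertex of the bipartite graph meets at most $\ln^2K$ cheap edges. This follows from the Chernoff bound, since the mean is $50\ln K$.

(b) Any set of at least $K/5$ cliques is joined by a forced edge to any set of at least $K/5$ targets. The failure probability is at most $4^K(1-50/K)^{K^2/25}\le4^Ke^{-2K}$.

Assume (a) and (b), and let $r=\lfloor\ln K/(10\ln\ln K)\rfloor$. Suppose that an equilibrium $F$ has loss below $rK^2/4$. Call a clique–target pair *far* if its distance in $F$ exceeds $r$. The player of a far pair has loss at least $r$, so there are fewer than $K^2/4$ far pairs.

Call a vertex *good* if it belongs to fewer than $K/2$ far pairs. More than half of the vertices on each side are good. A good clique $u$ is therefore within distance $r$ of some good target. Consequently, the ball of radius $2r$ around $u$ in $F$ contains more than $K/2$ vertices of each side.

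Take a breadth-first tree of this ball and delete its edges that are not cheap. By (a), each remaining piece has at most
$$(\ln^2K)^{2r+1}\le K^{2/5}\ln^2K=o(K)$$
vertices. Collect pieces one at a time until the collection first contains at least $K/5$ vertices of some side. The other pieces then contain at least $K/2-K/5-o(K)\ge K/5$ vertices of the opposite side. By (b), a forced edge joins two different pieces.

This edge is cheap, so it is not a tree edge. It closes a cycle in $F$ of length at most $4r+1$ that contains a deleted tree edge $e$. The cycle lifts to a cycle in $G$ of length at most $8r+2<\ln K$. The owner of $e$ pays more than $\ln K$ and therefore gains by dropping it, a contradiction. Hence every equilibrium has loss at least $rK^2/4\ge(r/20)L(W)$. ∎

### B. Upper Bounds

The next theorem shows that Theorem 2 is tight for the best equilibrium, and tight within a factor $O(\log\log N)$ for the worst.

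**Theorem 3.** *Under Assumption 1, if every player has one dependency, then*
$$\underline L=O\!\left(\frac{\log N}{\log\log N}\right)L^*\qquad\text{and}\qquad\overline L=O(\log N)\,L^*.$$

*Proof:* For an integer $g\ge1$, put
$$\lambda_i=d_0(x_i,\tau(x_i))+1+d_0(y(i),\tau(y(i))),\qquad\beta_i=2g\,\phi(\lambda_i).$$
Lemma 2 gives $\sum_i\beta_i\le6gL^*$. Call a buyer *expensive* if $c_i>\beta_i$. We claim that an equilibrium has at most $2k^{1+1/g}$ expensive buyers.

Every buyer has $c_i\le b(1)$, so an expensive buyer has $\lambda_i<\infty$. Form a multigraph on $T$ with an edge from $\tau(x_i)$ to $\tau(y(i))$ for each expensive buyer. Suppose it has a cycle of length at most $2g$, and let $P_i$ have the largest $\lambda_i$ on that cycle. The cycle lifts to a closed walk in $G$ of length at most $2g\lambda_i$ that uses $e_i$ once. Dropping $e_i$ then gives loss at most $\phi(2g\lambda_i)\le\beta_i<c_i$, which is impossible. The claim follows from Lemma 1.

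*Best equilibrium.* Consider the greedy profile, and fix all costs except $c_i$. Let $\Delta(t)$ be the distance loss that $P_i$ faces at its turn if $c_i=t$. This function is nonincreasing. Let $\theta_i=\sup\{t\in(0,2c):\Delta(t)>t\}$.

If $c_i<\theta_i$, the player buys and $\ell_i=c_i$. If $c_i>\theta_i$, then $\ell_i\le\Delta(t)\le t$ for every $t\in(\theta_i,c_i]$. Thus $\ell_i\le\theta_i$ almost surely. Since $\theta_i$ is independent of $c_i$,
$$\mathbb E\ell_i\le\beta_i+\mathbb E(\theta_i-\beta_i)_+=\beta_i+2c\Pr(\beta_i<c_i<\theta_i).$$
The last event makes $P_i$ an expensive buyer. Summing over $i$ gives
$$\underline L\le6gL^*+4ck^{1+1/g}\le(6g+8N^{1/g})L^*.$$
Taking $g=\lceil2\ln N/\ln\ln N\rceil$ for large $N$ proves the first bound.

*Worst equilibrium.* Take $g=s$, so that there are at most $4k$ expensive buyers. The edge costs of any equilibrium then total at most $\sum_i\beta_i+8ck$.

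For disjoint sets of players $S_1,S_2$ with $|S_2|\le4k$, let $\Lambda$ be the total distance loss when exactly these players buy their direct edges. Suppose this profile is an equilibrium whose set of expensive buyers is $S_2$. Then $c_i\le\beta_i$ on $S_1$, and each non-buyer's cost is at least its distance loss. These conditions hold with probability at most $e^{-\Lambda/2c}\prod_{i\in S_1}(\beta_i/2c)$.

Let $\Lambda_{\max}$ be the largest total distance loss of an equilibrium. Summing over $S_1$ and $S_2$ gives
$$\mathbb E\,e^{\Lambda_{\max}/2c}\le N^{4k}\prod_i(1+\beta_i/2c).$$
By Jensen's inequality, $\mathbb E\Lambda_{\max}\le8ck\ln N+\sum_i\beta_i$. Lemma 2 completes the proof. ∎

## VI. Arbitrary Networks and Dependencies

**Theorem 4.** *Under Assumption 1, every instance satisfies $\overline L=O(\log^4N)\,L^*$. The implied constant is absolute: it does not depend on $G_1$, $G_2$, $E_I$, $b$ or $c$.*

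There are two new difficulties. A single random cost now governs all the demands of a player, and a bought edge need not end near a terminal. We address the first with a percolation lemma for set systems, applied twice, and the second with a parity argument. Throughout this section, $H=2s+6$.

### A. A Percolation Lemma

**Lemma 4.** *Let $\mathcal H$ be a finite indexed family of nonempty subsets of $T$. Each $h\in\mathcal H$ is independently* open *with probability $1-e^{-p_h}$. Let $D$ be the distance in the graph on $T$ in which two nodes are adjacent if some open set contains both. Then there are nonrandom nodes $z_h\in h$ such that*
$$\sum_{h\in\mathcal H}p_h\sum_{v\in h}\Pr(D(z_h,v)>H)\le16k.$$

*Proof:* We use random shifts, as in [4], [5]. Let $\eta_z$, $z\in T$, be further independent variables with values in $\{0,1,\dots\}$ and $\Pr(\eta_z\ge t)=2^{-t}$. Define
$$f(v)=\min_{z\in T}(D(z,v)-\eta_z),\qquad f_h=\min_{v\in h}f(v),\qquad\pi_h(v)=\Pr(f(v)\ge f_h+2).$$

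We first show that, for every $v$,
$$\sum_{h\ni v}p_h\pi_h(v)\le1. \tag{2}$$
Condition on $\eta$, and order the sets by $f_h$, breaking ties by index. Let $\mathcal E_h$ be the event that all sets that contain $v$ and precede $h$ are closed. Any route that uses $h$ must first reach a node of $h$ without using it. Hence changing the state of $h$ changes neither $f_h$ nor the function $\min\{f,f_h+1\}$. It therefore does not change which sets precede $h$, so $\mathcal E_h$ is independent of the state of $h$.

An open set $h'\ni v$ gives $f(v)\le f_{h'}+1$. Thus $f(v)\ge f_h+2$ implies that $h$ is closed and $\mathcal E_h$ holds. Now
$$\sum_{h\ni v}p_he^{-p_h}\Pr(\mathcal E_h)\le\sum_{h\ni v}(1-e^{-p_h})\Pr(\mathcal E_h)\le1,$$
because each term of the second sum is the probability that $h$ is the first open set containing $v$. This proves (2).

Next, condition on the open sets and suppose that $D(u,v)>H$. The balls of radius $s+3$ around $u$ and $v$ are disjoint. Give each node $z$ of these balls a score equal to $\eta_z$ minus its distance to the center of its ball. The highest score wins, with ties broken in a fixed order.

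Given the other shifts, $z$ wins exactly when $\eta_z\ge t$ for some integer $t\ge0$. It leads by at least two when $\eta_z\ge t+2$. The winner therefore leads by at least two with probability at least $1/4$. Also, with probability at least $1-k2^{-s-3}\ge7/8$, all shifts are below $s+3$. In that case $-f(u)$ and $-f(v)$ are the highest scores in the two balls. Hence $|f(u)-f(v)|\ge2$ with probability at least $1/8$.

For $u,v\in h$, it follows that $\Pr(D(u,v)>H)\le8(\pi_h(u)+\pi_h(v))$. Choose $z_h\in h$ to minimize $\pi_h$. Then $\Pr(D(z_h,v)>H)\le16\pi_h(v)$, and summing (2) over $v$ completes the proof. ∎

### B. Distances

To bound distances, we use only the fact that no player gains by adding one edge.

**Lemma 5.** *In an equilibrium, let $z\in V_2$ and $\emptyset\ne Y\subseteq I_i$ satisfy $\rho(z,y)\le r$ for all $y\in Y$. Then $\rho(x_i,z)\le c_i/|Y|+2r+\delta$.*

*Proof:* The claim is clear if the edge $(x_i,z)$ is present. Otherwise, each $y\in Y$ contributes at least $\rho(x_i,y)-\delta\ge\rho(x_i,z)-r-\delta$ to $\ell_i$. It would contribute at most $r$ if the edge were added. The total saving cannot exceed $c_i$. ∎

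We generate the costs as follows. For each $i$, let $\Pi_i$ and $\Pi_i'$ be Poisson processes on $(0,\infty)$ of rate $1/(4c)$, all independent. Let $\xi_i$ be the first point of $\Pi_i\cup\Pi'_i$, and set $c_i=2c(1-e^{-\xi_i/2c})$. The costs are independent and uniform on $(0,2c)$. Since $c_i\le\xi_i$, every point of either process is an upper bound on $c_i$.

**Lemma 6.** *For every $r\ge\delta$, there is a random set $X_r\subseteq E_I$ with $\mathbb E|X_r|\le264\,ck/r$ such that, in every equilibrium, every demand $(x,y)\notin X_r$ with $\alpha(x,y)\le r$ satisfies $\rho(x,y)\le34H^2r$.*

*Proof:* We consider only demands with $\alpha(x,y)\le r$. The processes $\Pi_i$ will gather most of these demands into a few groups of small radius for each player. The processes $\Pi'_i$ will then connect the players to their groups.

*First stage.* Let $w_{it}$ be the number of demands $(x_i,y)$ with $\tau(y)=t$. For $0\le j\le s$, put
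$$h_{ij}=\{t\in T:2^j\le w_{it}<2^{j+1}\},$$
and discard the empty sets. Declare $h_{ij}$ open if $\Pi_i$ has a point in $(2^{j-1}r,2^jr]$. These intervals are disjoint, so the sets are open independently, with parameters $p_{ij}=2^jr/(8c)$.

If $h_{ij}$ is open, then $c_i\le w_{it}r$ for every $t\in h_{ij}$. Lemma 5 then gives $\rho(x_i,t)\le4r$. Thus an open set has $\rho$-diameter at most $8r$ in every equilibrium.

Let $D$ and $z_{ij}$ be given by Lemma 4. Consider a demand $(x_i,y)$ with $\tau(y)\in h_{ij}$. If $D(z_{ij},\tau(y))>H$, put the demand in $X_r$. Otherwise, put $y$ in the group $Y_{ij}$. Since $w_{it}<2^{j+1}=16cp_{ij}/r$ for $t\in h_{ij}$, the expected number of demands put in $X_r$ is at most $256\,ck/r$. In every equilibrium, each $y\in Y_{ij}$ satisfies
$$\rho(z_{ij},y)\le R:=(8H+1)r.$$

*Second stage.* Condition on all the $\Pi_i$, which determine the groups, and fix $j$. For each $i$ with $Y_{ij}\ne\emptyset$, declare the pair $\{\tau(x_i),z_{ij}\}$ open if $\Pi'_i$ has a point in $(0,|Y_{ij}|R]$. These pairs are open independently, with parameters $|Y_{ij}|R/(4c)$. By Lemma 5, an open pair satisfies
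$$\rho(\tau(x_i),z_{ij})\le a(x_i)+3R+\delta\le4R.$$

If the two nodes of the $i$th pair are not joined by a chain of at most $H$ open pairs, put all demands $(x_i,y)$ with $y\in Y_{ij}$ in $X_r$. By Lemma 4, the expected number of such demands is at most $64\,ck/R$. There are at most $H$ values of $j$, so this stage adds at most $8ck/r$ to $\mathbb E|X_r|$.

Every remaining demand satisfies $\rho(x_i,y)\le r+4RH+R\le34H^2r$, since $H\ge8$. ∎

For a profile $W$, let $\Sigma(W)=\sum_{(x,y)\in E_I}\rho(x,y)$. This is an upper bound on the total distance loss.

**Corollary 1.** *The expected maximum of $\Sigma(W)$ over equilibria is $O(s^3)L^*$.*

*Proof:* For every demand, $\rho(x,y)\in[\delta,N\delta]\cup\{b(1)\}$. This set is covered by at most $s+2$ fixed intervals of the form $[t,2t)$. Consider a demand with $\rho(x,y)\in[t,2t)$, and let $r=t/(35H^2)$.

If $\alpha(x,y)>r$, then $\rho(x,y)\le70H^2\alpha(x,y)$. Otherwise $r\ge\delta$, and the demand belongs to $X_r$ by Lemma 6. For each interval, demands of the second kind contribute at most $2t|X_r|$, which has expectation $O(H^2)ck$. Summing over the intervals and applying Lemma 2 gives the result. ∎

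### C. Edge Costs

**Lemma 7.** *In every equilibrium $W$ with all costs in $(0,2c]$,*
$$\sum_ic_i|W_i|\le8s\,(\Sigma(W)+3L^*)+16ck(s+3).$$

*Proof:* For a bought edge $e=(x_i,z)$, let $Y_e$ be the set of $y\in I_i$ whose distance from $x_i$ increases when $e$ is deleted. Every shortest path from $x_i$ to such a $y$ starts with $e$. The sets $Y_e$ belonging to one player are therefore disjoint.

Let $\gamma_e=d_{G-e}(x_i,z)$. Deleting $e$ adds at most $\phi(\gamma_e)$ to the loss from each $y\in Y_e$, so
$$c_i\le|Y_e|\,\phi(\gamma_e). \tag{3}$$
In particular, $Y_e\ne\emptyset$. Let $y_e\in Y_e$ minimize
$$d_0(\tau(x_i),x_i)+d_G(x_i,y)+d_0(y,\tau(y)),$$
and let $\lambda_e$ be the minimum. Call $e$ *critical* if $\lambda_e<\infty$ and $\gamma_e>8s\lambda_e$. If $e$ is not critical, then (3) and subadditivity give
$$c_i\le8s|Y_e|\phi(\lambda_e)\le8s\sum_{y\in Y_e}\big(\rho(x_i,y)+\alpha(x_i,y)\big).$$
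By Lemma 2, these edges cost at most $8s(\Sigma(W)+3L^*)$ in total.

It remains to show that there are at most $8k(s+3)$ critical edges. Each has $1\le\lambda_e\le3N$. Fix $\lambda\in\{1,2,4,\dots,2^{s+2}\}$, and let $F$ be the set of critical edges with $\lambda/2<\lambda_e\le\lambda$. No edge of $F$ lies on a cycle of $G$ of length at most $4s\lambda$. We show that $|F|\le8k$.

For $e=(x_i,z)\in F$, define a walk $Q_e$ between terminals. It goes from $\tau(x_i)$ to $x_i$ by a shortest path of $G_1$, and then follows a shortest path of $G$ toward $y_e$.

- If that path contains no other edge of $F$, the walk reaches $y_e$ and continues to $\tau(y_e)$ by a shortest path of $G_2$.
- Otherwise, let $e'$ be the next edge of $F$ on the path, and let $x'$ be its endpoint in $V_1$. The walk leaves the path at $x'$ and continues to $\tau(x')$ by a shortest path of $G_1$. This last part has length at most $\lambda_{e'}$.

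In both cases $Q_e$ has length at most $2\lambda$. It uses $e$ exactly once, and it uses at most one other edge of $F$.

Let $q_e\in\mathbb F_2^F$ record the parity with which $Q_e$ uses each edge of $F$. Each of these vectors has at most two nonzero coordinates, and every coordinate is nonzero in some $q_e$. A basis of their span, chosen from among them, therefore has at least $|F|/2$ members. Form a multigraph on $T$ with one edge joining the ends of $Q_e$ for each member $q_e$ of this basis.

Suppose this multigraph has a cycle of length at most $2s$. The corresponding walks form a closed walk in $G$ of length at most $4s\lambda$. By linear independence, it uses some edge of $F$ an odd number of times. The edges used an odd number of times by a closed walk decompose into cycles. Hence some edge of $F$ lies on a cycle of length at most $4s\lambda$, a contradiction. Lemma 1 now gives $|F|/2\le2k^{1+1/s}\le4k$. ∎

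*Proof of Theorem 4:* By Lemmas 2 and 7, every random-cost equilibrium satisfies
$$L(W)\le(8s+1)\Sigma(W)+O(s)L^*.$$
Taking the maximum over equilibria and applying Corollary 1 gives $\overline L=O(s^4)L^*$. ∎

## VII. Related Network Design Problems

The closest earlier work is the experimental comparison in [1]. We are not aware of an earlier proved bound on that comparison. For $m=1$ and linear benefits, the INDG is essentially the selfish caching game of Chun et al. [6], who showed that equal costs can lead to severe undersupply. Example 1 is an unweighted version of that phenomenon.

Theorem 1 is related to Meyerson's algorithm for online facility location [7], which opens a facility with probability proportional to the distance to the nearest open one. A player with a uniform cost wishes to buy with just such a probability. Our use of the clusters of an optimal solution, and the waiting-time estimates behind $\mathbb E\psi(Z)\le2c$ and (2), follow Meyerson's analysis. Kaplan, Naori and Raz [8] showed that his algorithm is exactly 4-competitive in random order, and that halving the opening probability makes it exactly 3-competitive. Those results concern one irrevocable sequential process. Theorem 1 concerns the worst equilibrium, selected after all costs are known.

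Fabrikant et al. [9] introduced the network creation game with a common edge price, and Halevi and Mansour [10] extended it to players with nonuniform interests. Bounding the number of bought edges by excluding short cycles is standard for such games and for spanners [3]. Chauhan et al. [11] studied nonuniform edge prices that are determined by node degrees. Expected prices of anarchy under random player parameters have been studied in selfish routing [12]. The random shifts in Lemma 4 come from the graph decompositions of Linial and Saks [4] and of Miller, Peng and Xu [5].

## VIII. Conclusion

We compared equal edge costs with independent uniform costs of the same mean, for a common benefit function with positive, subadditive decay. Measured by welfare loss, the largest possible advantage of equal costs is exactly a factor of 4 when $G_2$ has a hub and the dependencies are complete. With one dependency per player, it is $\Theta(\log N/\log\log N)$ against the best random-cost equilibrium. It is never more than $O(\log^4N)$, whereas random costs can be better by a polynomial factor.

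The exact order for arbitrary dependencies remains open, and lies between $\log N/\log\log N$ and $\log^4N$. Theorem 4 also does not assert that a pure equilibrium exists, and it does not cover mixed equilibria. It would be of interest to know whether complete dependencies alone, with no condition on $G_2$, give a constant bound.
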